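\documentclass[12pt,leqno]{amsart}
\usepackage{enumerate,amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{{\mathbb R}}
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\Q}{\mathbf Q}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\scalar}[2]{\left\langle #1,#2\right\rangle}

\begin{document}

\title[The price of an unknown burn-in]
{The price of an unknown burn-in in Markov chain Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask by which factor the run of a reversible Markov chain must be prolonged if an expectation is computed without knowledge of the burn-in and the spectral gap. For a small error $\e$ and a small failure probability $\delta$ we determine the optimal factor exactly. It is $2$ if the estimator depends on neither $\e$ nor $\delta$, so that discarding the first half of the run is minimax optimal. It is $4/3$ if the estimator may use $\e$, it is $1+(\sqrt[3]{4}-1)^3$ if it may use $\delta$, and it is $1$ if it may use both. For the mean square error the factor $2$ is optimal among linear estimators, while the optimal factor among all estimators lies between $9/8$ and $7/5$.
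\end{abstract}

\maketitle

\section{Introduction}

Let $\pi$ be a distribution on a finite set $D$ and let $f\colon D\to[-1,1]$. To approximate
\[
S(f)=\sum_{x\in D}f(x)\pi(x)
\]
one runs an ergodic Markov chain $X_1,\dots,X_N$, where $X_1$ has distribution $\nu$ and the transition matrix $P$ is reversible with respect to $\pi$. The usual output is one of the averages
\[
M_k=\frac1{N-k}\sum_{i=k+1}^N f(X_i),\qquad 0\le k<N.
\]
We call $(P,\nu,f)$ a \emph{problem}. With $\beta$ the largest modulus of a nontrivial eigenvalue of $P$, put
\[
\tau=\frac{1+\beta}{1-\beta},\qquad
n_0=\min\set{k\ge0:\chi^2(\nu P^k,\pi)\le1}.
\]
The number $n_0$ is the burn-in. If it is known, then an error of at most $\e$ with probability $1-\delta$ costs, to first order for small $\e$ and $\delta$,
\[
n_0+n_*\quad\text{steps, where}\quad n_*=\frac{2\tau\log(1/\delta)}{\e^2}.
\]
Either summand may be the larger one.

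Rudolf \cite{R10} proved explicit bounds for the mean square error of $M_k$ and derived from them the burn-in
\[
\bar n_0=\min\set{k\ge0: C\beta^k\le1}\ge n_0,
\qquad C=2\norm{\nu/\pi-1}_\infty^{1/2}.
\]
For the case that $\beta$ and $C$ are not available he recommends discarding half of the run, and notes that this costs a factor $\sqrt2$ in the asymptotic error. The half rule needs about $2\max\set{n_0,n_*}$ steps, up to twice the cost above. Is this factor two unavoidable, or can it be reduced by looking at the simulated values?

A \emph{rule} is a sequence of measurable maps $A_N\colon[-1,1]^N\to\R$, applied to $f(X_1),\dots,f(X_N)$. Let $I\subseteq\set{\e,\delta}$ list the parameters on which these maps may depend. They may not depend on the problem. The rule \emph{attains the factor} $c$ if there are $\e_0,\delta_0>0$ such that
\begin{equation}\label{def}
N\ge c\,(n_0+n_*)\quad\Longrightarrow\quad
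\Prob_\nu\bigl(\abs{A_N-S(f)}>\e\bigr)\le\delta
\end{equation}
for all problems and all $\e\le\e_0$, $\delta\le\delta_0$. The \emph{price} $c(I)$ is the infimum of the attainable factors. For a given budget $N$, the case $I=\set\delta$ describes a user who fixes the confidence level and wants the smallest error. The case $I=\set\e$ describes one who fixes the tolerance and wants the highest confidence. For $I=\emptyset$ one estimator has to serve all these purposes.

Section~\ref{prel} collects the tools. In Section~\ref{err} we prove the main result, Theorem~\ref{main}, which gives the following values.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|c|}
\hline
the rule may use & nothing & $\e$ & $\delta$ & $\e$ and $\delta$\\
\hline
price & $2$ & $4/3$ & $1+(\sqrt[3]4-1)^3\approx1.2027$ & $1$\\
\hline
\end{tabular}
\end{center}
Thus no untuned diagnostic based on the values $f(X_i)$ beats the half rule in the worst case, whereas either parameter removes at least two thirds of the surcharge. Knowledge of $\beta$ changes none of the four values.

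The rule behind $4/3$ is simple. Start with $M_0$, let $l$ increase through a set $K$ of candidate burn-ins, and each time move the current value to the nearest point of the interval
\[
\left[M_l-\frac\e4\,\frac{l}{N-l},\;M_l+\frac\e4\,\frac{l}{N-l}\right].
\]
For every problem and every $k\in K$ the output satisfies
\[
\Prob_\nu\bigl(\abs{A_N-S(f)}>\e\bigr)
\le2\abs K\exp\left(-\frac{\e^2}{2\tau}\Bigl(\frac34N-k\Bigr)\right)
+\norm{\nu P^k-\pi}_{\rm tv}.
\]

In Section~\ref{mse} we return to the mean square error. There the half rule is optimal among linear rules, but a nonlinear rule that needs no parameter of the problem reduces the factor to $7/5$. For this criterion our lower bound is $9/8$, and we do not determine the exact price.

\section{Preliminaries}\label{prel}

Throughout we write $\mu=S(f)$, $g=f-\mu$ and $S_n(g)=\frac1n\sum_{i=1}^ng(X_i)$. Scalar products and operator norms refer to $\ell_2(\pi)$. We regard $S$ as the projection onto the constants, so that $\beta=\norm{P-S}$.

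\subsection{Spectral structure and convergence}
Let $\beta_j$ be the nontrivial eigenvalues of $P$, and let $a_j$ be the coefficients of $g$ in an orthonormal eigenbasis. The asymptotic variance is
\[
\sigma^2=\sum_ja_j^2\,\frac{1+\beta_j}{1-\beta_j}\le\tau .
\]
The exact error formula in \cite[Section~3.1]{R10} gives
\begin{equation}\label{bias}
\abs{n\E_\pi S_n(g)^2-\sigma^2}
=\Bigl|\sum_ja_j^2\,\frac{2\beta_j(1-\beta_j^n)}{n(1-\beta_j)^2}\Bigr|
\le\frac{4\beta}{n(1-\beta)^2}\le\frac{\tau^2}{n}.
\end{equation}

Recall that $\chi^2(\nu P^k,\pi)=\norm{\nu P^k/\pi-1}_2^2$ contracts by the factor $\beta^2$ in each step. Since $\beta\le e^{-2/\tau}$,
\begin{equation}\label{tv}
\Delta_k:=\norm{\nu P^k-\pi}_{\rm tv}\le e^{-2(k-n_0)/\tau},\qquad k\ge n_0 .
\end{equation}
If an event depends only on $X_{k+1},X_{k+2},\dots$, its probabilities under $\Prob_\nu$ and $\Prob_\pi$ differ by at most $\Delta_k$. If $Z$ is a function of $X_{n_0+1},X_{n_0+2},\dots$, the Cauchy--Schwarz inequality gives
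\begin{equation}\label{cs}
\E_\nu\abs Z\le(2\,\E_\pi Z^2)^{1/2}.
\end{equation}

\subsection{Exponential moments}
We use the following theorem of Fan, Jiang and Sun \cite[Theorem~2.1]{FJS}, which extends a bound of Le\'on and Perron \cite{LP}.

\begin{proposition}\label{hoeff}
Let $(Z_i)$ be a stationary finite Markov chain, not necessarily reversible, whose transition operator has norm at most $\lambda<1$ on the functions with mean zero. If $h_i$ takes values in an interval of length $2b_i$, then
\[
\E\exp\Bigl(\sum_i\bigl(h_i(Z_i)-\E h_i(Z_i)\bigr)\Bigr)
\le\exp\Bigl(\frac12\,\frac{1+\lambda}{1-\lambda}\sum_ib_i^2\Bigr).
\]
\end{proposition}

In particular
\begin{equation}\label{tail}
\Prob_\pi\bigl(\abs{S_n(g)}>x\bigr)\le2e^{-nx^2/(2\tau)},\qquad x\ge0.
\end{equation}
We also need statements in terms of $\sigma^2$. They follow from the standard perturbation argument, see Lezaud \cite{Lez}. We include it because uniformity over all problems is essential.

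\begin{lemma}\label{pert}
\begin{enumerate}[(i)]
\item For each $\theta\in(0,1)$ there is $R=R(\theta)$ such that, for $L\ge1$ and $n\ge R\tau L$,
\[
\Prob_\pi\Bigl(S_n(g)^2>\frac{2(\sigma^2+\theta\tau)L}{n}\Bigr)\le4e^{-L}.
\]
\item Consider a sequence of problems, integers $n$ and reals $s$ with $n/\tau\to\infty$, $\sigma^2/\tau\to v$ and $s\sqrt{n\tau}\to u$. Then
\[
\bigl\Vert(Pe^{sg})^n-e^{vu^2/2}S\bigr\Vert\to0,
\]
where $e^{sg}$ acts by multiplication. In particular, under $\Prob_\pi$ the law of $\sqrt{n/\tau}\,S_n(g)$ tends to $\mathcal N(0,v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\gamma=1-\beta\ge1/\tau$ and $T_s=e^{sg/2}Pe^{sg/2}$. For complex $s$ with $\abs s\le\gamma/10$ we have $\norm{T_s-P}\le e^{2\abs s}-1\le\gamma/4$. Hence $\norm{(z-T_s)^{-1}}\le4/\gamma$ on the circle $\abs{z-1}=\gamma/2$. Inside this circle $T_s$ has exactly one eigenvalue $\lambda(s)$, which is simple. Both $\lambda(s)$ and its eigenprojection $\Pi_s$ are holomorphic in $s$, with $\norm{\Pi_s}\le2$ and $\Pi_0=S$.

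The linear Taylor coefficient of $\lambda$ is $S(g)=0$. The quadratic one is
\[
\tfrac14\scalar g{(1+P)g}+\tfrac14\scalar{(1+P)g}{(1-P)^{-1}(1+P)g}=\sigma^2/2 .
\]
Since $\abs{\lambda(s)-1}\le\gamma/2$, Cauchy's estimates yield
\begin{equation}\label{taylor}
\abs{\lambda(s)-1-\sigma^2s^2/2}\le1000\,\tau^2\abs s^3,\qquad\abs s\le\gamma/20,
\end{equation}
and likewise $\norm{\Pi_s-S}=O(\tau\abs s)$. For real $s$ the operator $T_s$ is self-adjoint, its norm is $\lambda(s)$, and its other eigenvalues have modulus at most $1-3\gamma/4$.

For (i) put $V=\sigma^2+\theta\tau$. If $s$ is real and $\abs s\le\theta/(2000\tau)$, then \eqref{taylor} gives
\[
\E_\pi e^{snS_n(g)}=\scalar{e^{sg/2}}{T_s^{n-1}e^{sg/2}}\le2e^{nVs^2/2}.
\]
Apply Markov's inequality with $s=\pm\sqrt{2L/(nV)}$. This choice is admissible for large $R$, because $\tau\abs s\le\sqrt{2/(R\theta)}$.

In (ii) we have $\tau s\to0$, $n\tau^2s^3\to0$ and $n\gamma\to\infty$. Hence $\lambda(s)^n\to e^{vu^2/2}$ and $\Vert T_s^n-e^{vu^2/2}S\Vert\to0$. Finally $(Pe^{sg})^n=e^{-sg/2}T_s^ne^{sg/2}$, and convergence of moment generating functions implies convergence in law.
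\end{proof}

\section{Error bounds}\label{err}

We first show that a stationary run reveals $\sigma^2$ with sufficient accuracy. Then we construct the rules, and afterwards we prove matching lower bounds.

\subsection{Starting in equilibrium}
The following estimator is a version of batch means. The number of batches depends on the confidence level, but not on $\tau$.

\begin{lemma}\label{var}
Let $\theta\in(0,1)$ and $L\ge1$. There is a function $\hat\sigma\ge0$ of $f(X_1),\dots,f(X_n)$, determined by $\theta$, $L$ and $n$, and there is $R=R(\theta)$ such that for $n\ge R\tau L$
\[
\Prob_\pi\bigl(\abs{\hat\sigma^2-\sigma^2}>\theta\tau\bigr)\le e^{-2L}
\qquad\text{and}\qquad \E_\pi\hat\sigma^8=O(\tau^4).
\]
The implied constant is absolute.
\end{lemma}

\begin{proof}
Let $r=\lceil r_0L\rceil$, with $r_0=r_0(\theta)$ chosen below, and let $m=\lfloor n/(2r)\rfloor$. For large $R$ we have $m\ge5\tau/\theta$. Take $r$ blocks of $m$ consecutive indices, separated by gaps of length $m$. Let $B_i$ be the average of $f$ over block $i$, let $\bar B$ be the average of the $B_i$, and put
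\[
\hat\sigma^2=\frac mr\sum_{i=1}^r(B_i-\bar B)^2 .
\]
With $\xi_i=\sqrt{m/\tau}\,(B_i-\mu)$ this reads $\hat\sigma^2/\tau=\frac1r\sum\xi_i^2-\bar\xi^{\,2}$. By Proposition~\ref{hoeff},
\begin{equation}\label{subg}
\E_\pi\exp\Bigl(\sum u_i\xi_i\Bigr)\le\exp\Bigl(\frac12\sum u_i^2\Bigr),\qquad u\in\R^r.
\end{equation}
This implies the moment bound, and also $\Prob_\pi(\bar\xi^{\,2}>\theta/5)\le2e^{-r\theta/10}$.

For $J\subseteq\set{1,\dots,r}$, integrate \eqref{subg} over independent $u_i\sim\mathcal N(0,1/2)$, $i\in J$, with the other $u_i$ equal to zero. This gives $\E_\pi\exp(\frac14\sum_J\xi_i^2)\le2^{\abs J/2}$. Define $H$ by $\sqrt2e^{-H/4}=\theta/40$ and let $Y=\sum(\xi_i^2-H)_+$. Then
\[
\E_\pi e^{Y/4}\le\sum_J\E_\pi\exp\Bigl(\frac14\sum_{i\in J}(\xi_i^2-H)\Bigr)
\le\Bigl(1+\frac\theta{40}\Bigr)^r .
\]
Hence $\E_\pi Y\le r\theta/10$ and $\Prob_\pi(Y>r\theta/5)\le e^{-r\theta/40}$.

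The blocks of states form a stationary Markov chain. Its operator has norm at most $\beta^{m+1}\le1/2$ on the functions with mean zero. By Proposition~\ref{hoeff}, the sum $Y'=\sum\min\set{\xi_i^2,H}$ satisfies
\[
\Prob_\pi\bigl(\abs{Y'-\E_\pi Y'}>r\theta/5\bigr)\le2e^{-2r\theta^2/(75H^2)}.
\]
Choose $r_0$ so large that the three exceptional probabilities add up to at most $e^{-2L}$. Outside the three events each of the four terms in
\[
\frac{\hat\sigma^2-\sigma^2}\tau
=\frac{Y'-\E_\pi Y'}r+\frac{Y-\E_\pi Y}r
+\Bigl(\E_\pi\xi_1^2-\frac{\sigma^2}\tau\Bigr)-\bar\xi^{\,2}
\]
has modulus at most $\theta/5$. For the third term this is \eqref{bias}.
\end{proof}

\subsection{Starting with an unknown burn-in}
Let $K\subseteq\set{0,\dots,N-1}$ contain $0$, and let widths $w_l\ge0$ be given for $l\in K$. The \emph{clipping rule} starts with $M_0$ and projects the current value onto $[M_l-w_l,M_l+w_l]$ for each $l\in K$ in increasing order. Later intervals override earlier ones, so the error can be bounded without reference to the beginning of the run.

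\begin{lemma}\label{clip}
For every $k\in K$ and $y\in\R$ the output $A_N$ of the clipping rule satisfies
\[
\abs{A_N-y}\le\max\Bigl\{\abs{M_k-y}+w_k,\;
\max_{l\in K,\,l>k}\bigl(\abs{M_l-y}-w_l\bigr)\Bigr\}.
\]
If each width is changed by at most $x$, then $A_N$ changes by at most $x$.
\end{lemma}

\begin{proof}
After step $k$ the value is within $w_k$ of $M_k$. Step $l$ maps $z$ to a number between $\min\set{z,M_l+w_l}$ and $\max\set{z,M_l-w_l}$, which gives the first claim by induction. The projection is the median of $z$ and $M_l\pm w_l$. The median is $1$-Lipschitz for the maximum norm, which gives the second claim.
\end{proof}

\begin{proposition}\label{explicit}
Let $\e>0$ and $w_l=\frac\e4\frac l{N-l}$. Then for every problem and every $k\in K$
\[
\Prob_\nu\bigl(\abs{A_N-\mu}>\e\bigr)
\le2\abs K\exp\left(-\frac{\e^2}{2\tau}\Bigl(\frac34N-k\Bigr)\right)+\Delta_k .
\]
\end{proposition}

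\begin{proof}
We may assume $k<3N/4$, so that $w_k<\e$. By Lemma~\ref{clip}, an error larger than $\e$ requires $\abs{M_k-\mu}>\e-w_k$, or $\abs{M_l-\mu}>\e+w_l$ for some $l>k$. These events depend only on $X_{k+1},\dots,X_N$. For $n=N-l$ we have
\[
n(\e+w_l)^2=\e^2\,\frac{(N+3n)^2}{16n}\ge\frac34N\e^2,
\]
and for $n=N-k$ we have
\[
n(\e-w_k)^2=\e^2\Bigl(n-\frac N4+\frac{(3n-N)^2}{16n}\Bigr)\ge\Bigl(\frac34N-k\Bigr)\e^2 .
\]
Now apply \eqref{tail} to each event.
\end{proof}

For a prescribed confidence level the widths are dictated by the next inequality. Put
\[
c_*=1+(\sqrt[3]4-1)^3,\qquad a_*=1-1/c_*,\qquad t_*=\frac{a_*}{1-4^{-1/3}}\approx0.455 .
\]

\begin{lemma}\label{calc}
For $t>a_*$ we have
\[
\frac2{\sqrt t}-\frac1{\sqrt{t-a_*}}\le\frac1{\sqrt{1-a_*}},
\]
with equality at $t=t_*$.
\end{lemma}

\begin{proof}
The left side is maximal where $t-a_*=4^{-1/3}t$, that is at $t_*$. Its value there is $(\sqrt[3]4-1)^{3/2}/\sqrt{a_*}$, and $(\sqrt[3]4-1)^3=a_*/(1-a_*)$.
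\end{proof}

\begin{proposition}\label{upper}
For $I=\emptyset,\set\e,\set\delta,\set{\e,\delta}$ let $a=\frac12,\frac14,a_*,0$, respectively. Then every $c>1/(1-a)$ is attainable. For $I=\emptyset$ it is attained by $M_{\lfloor N/2\rfloor}$.
\end{proposition}

\begin{proof}
Define $\eta>0$ by $1/c=1-a-4\eta$. Let $L=\log(1/\delta)\ge1$ and $N\ge c(n_0+n_*)$. Then $N/(\tau L)\ge2/\e_0^2$, which we may take as large as we wish.

Let $K$ consist of the multiples of $\lfloor\eta N\rfloor$ in $[0,(1-a-\eta)N]$, so that $\abs K\le2/\eta$. For the analysis only, choose a multiple $k$ with $n_0+\eta N\le k\le n_0+2\eta N$. Then
\begin{equation}\label{room}
(1-a)N-k\ge n_*+2\eta N\ge(1+2\eta)n_* .
\end{equation}
In particular $k\in K$. By \eqref{tv} we have $\Delta_l\le\delta^2$ for all $l\ge k$ if $\e_0$ is small.

\emph{The case $I=\emptyset$.} By \eqref{room}, $k\le\lfloor N/2\rfloor$ and $N/2\ge(1+2\eta)n_*$. By \eqref{tail} the half rule fails with probability at most $2\delta^{1+2\eta}+\delta^2$. This is at most $\delta$ if $\delta_0$ is small.

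\emph{The case $I=\set\e$.} By Proposition~\ref{explicit} and \eqref{room} the failure probability is at most $2\abs K\delta^{1+2\eta}+\delta^2$, which is again at most $\delta$.

For the other two cases fix a small $\theta\in(0,\eta/4]$. Compute $\hat\sigma$ of Lemma~\ref{var} from the last $\lfloor\eta N\rfloor$ values. Apply Lemma~\ref{pert}(i), with $(1+\theta)L$ in place of $L$, to each $M_l$ with $l\in K$, $l\ge k$. Note that $(1+\theta)(\sigma^2+\theta\tau)\le\sigma^2+3\theta\tau$. For small $\e_0$ and $\delta_0$ we find that, outside an event of probability at most $4\abs K\delta^{1+\theta}+2\delta^2\le\delta$,
\begin{equation}\label{good}
\hat\sigma^2\le(1+\theta)\tau,\qquad
(M_l-\mu)^2\le\frac{2(\hat\sigma^2+4\theta\tau)L}{N-l}\quad(l\in K,\ l\ge k).
\end{equation}
From now on assume \eqref{good}.

\emph{The case $I=\set\delta$.} Use the clipping rule with
\[
w_l=\hat\sigma\sqrt{2L}\left(\frac1{\sqrt{(1-a_*)N-l}}-\frac1{\sqrt{N-l}}\right).
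\]
Put $x=2\e\sqrt{\theta/\eta}$. Since $N-l\ge\eta n_*$, \eqref{good} gives $\abs{M_l-\mu}\le\hat\sigma\sqrt{2L/(N-l)}+x$ for $l\ge k$. Therefore
\begin{align*}
\abs{M_k-\mu}+w_k&\le\frac{\hat\sigma\sqrt{2L}}{\sqrt{(1-a_*)N-k}}+x,\\
\abs{M_l-\mu}-w_l&\le\frac{\hat\sigma\sqrt{2L}}{\sqrt{(1-a_*)N}}+x,\qquad l>k .
\end{align*}
The second line uses Lemma~\ref{calc} with $t=1-l/N$. By Lemma~\ref{clip} and \eqref{room},
\[
\abs{A_N-\mu}\le\e\left(\sqrt{\frac{1+\theta}{1+2\eta}}+2\sqrt{\frac\theta\eta}\right),
\]
which is at most $\e$ if $\theta$ is small in terms of $\eta$.

\emph{The case $I=\set{\e,\delta}$.} Let $\hat n=2\hat\sigma^2L/\e^2$. Output $M_l$ for the largest $l\in K$ with $N-l\ge\hat n+\eta N$, or $M_0$ if there is none. Since $\hat n\le n_*+\eta N$, \eqref{room} shows that $k$ qualifies. Hence $l\ge k$, and \eqref{good} gives
\[
(M_l-\mu)^2\le\e^2\,\frac{\hat n+4\theta n_*}{\hat n+\eta N}\le\e^2.\qedhere
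\]
\end{proof}

\subsection{Lower bounds}
The difficult chains imitate a wrong equilibrium until their burn-in is over. Fix $\beta\in[0,1)$ and the corresponding $\tau$. For $x\in(-1,1)$ let $R_x$ be the transition matrix on $\set{-1,1}$ given by
\[
R_x(y,y')=\beta\,\mathbf 1_{\set{y=y'}}+(1-\beta)\frac{1+xy'}2 .
\]
It is reversible, with second eigenvalue $\beta$ and stationary mean $x$. For $0\le b<N$ let $\Q^b_{x',x}$ be the law of a stationary run of $R_{x'}$ of length $b$, followed by an independent stationary run of $R_x$ of length $N-b$.

\begin{lemma}\label{belt}
There are problems $(P_q,\nu,f)$, $0<q<1/2$, such that as $q\to0$ the law of $f(X_1),\dots,f(X_N)$ tends to $\Q^b_{x',x}$ and $S(f)\to x$. For small $q$ they satisfy $n_0\le b+1$. If $\beta>0$, then $\norm{P_q-S}=\beta$ for small $q$. If $\beta=0$, then $\norm{P_q-S}\to0$, and $\bar n_0\le b+1$ for small $q$.
\end{lemma}

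\begin{proof}
Let $G$ be the walk on $\set{0,\dots,b}$ that moves up with probability $1-q$ and down with probability $q$, and stays put when the move is impossible. It is reversible, with $\pi_G(i)$ proportional to $((1-q)/q)^i$. Thus $\pi_G(b)\to1$ and $1/\pi_G(0)\le q^{-b}$. Its nontrivial eigenvalues have modulus at most $2\sqrt{q(1-q)}$, see \cite[Section~XVI.3]{F}.

Let $P_q=G\otimes R_{x'}\otimes R_x$. Start the first coordinate at $0$ and the other two independently in equilibrium. Put $f(i,y',y)=y'$ for $i<b$ and $f(b,y',y)=y$. The two limits are clear, and $\beta\le\norm{P_q-S}\le\max\set{\beta,2\sqrt q}$. Only the first coordinate contributes to the $\chi^2$-contrast, so
\[
\chi^2(\nu P_q^{b+1},\pi)\le(4q)^{b+1}q^{-b}\to0 .
\]
Finally $C\le2q^{-b/2}$, so that $C(2\sqrt q)^{b+1}\to0$.
\end{proof}

Suppose that a rule attains $c$, and that $\e\le\e_0$ and $\delta\le\delta_0$. Letting $q\to0$ in \eqref{def} we obtain
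\begin{equation}\label{limit}
N>c\,(b+1+n_*)\quad\Longrightarrow\quad
\Q^b_{x',x}\bigl(\abs{A_N-x}>\e\bigr)\le\delta .
\end{equation}

\begin{proposition}\label{lower}
Let a rule with parameter set $I$ satisfy \eqref{limit} for one value of $\beta$. Let $1-1/c<a<1$, $\max\set{a,0}<t\le1$ and $z_1,z_2>0$. Assume that
\[
z_1=z_2\ \text{ if }\delta\in I,\qquad
\frac{z_1}{\sqrt{1-a}}=\frac{z_2}{\sqrt{t-a}}\ \text{ if }\e\in I.
\]
Then
\begin{equation}\label{key}
z_1+z_2\le\sqrt t\left(\frac{z_1}{\sqrt{1-a}}+\frac{z_2}{\sqrt{t-a}}\right).
\end{equation}
\end{proposition}

\begin{proof}
By homogeneity we may take $z_1,z_2$ large. Denote the right side of \eqref{key} by $d$. Put $\delta_i=e^{-z_i^2/2}$ and
\[
\e_1=z_1\sqrt{\frac\tau{(1-a)N}},\qquad
\e_2=z_2\sqrt{\frac\tau{(t-a)N}},\qquad
h=\frac{\e_1+\e_2}2+\frac1N .
\]
By assumption the rule uses the same map $A_N$ for $(\e_1,\delta_1)$ and for $(\e_2,\delta_2)$. The corresponding values of $n_*$ are $(1-a)N$ and $(t-a)N$.

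Let $b=\lfloor(1-t)N\rfloor$, $\Q_\pm=\Q^b_{h,\pm h}$ and $E=\set{\abs{A_N-h}>\e_1}$. Outside $E$ we have $\abs{A_N+h}>\e_2$. Since $c(1-a)<1$, \eqref{limit} gives for large $N$
\[
\Q^0_{h,h}(E)\le\delta_1,\qquad\Q_-(E^c)\le\delta_2 .
\]
The laws $\Q_+$ and $\Q^0_{h,h}$ differ in at most one transition. The density of the first with respect to the second is at most $1/(1-\beta)\le\tau$. Hence $\Q_+(E)\le\tau\delta_1$.

Consider $\Lambda=\log(d\Q_+/d\Q_-)$ as a function of the observed signs $y_{b+1},\dots,y_N$. A repetition of the sign $y$ contributes $y\log\frac{\tau+h}{\tau-h}$. A change to the sign $y$, or a start in $y$, contributes $y\log\frac{1+h}{1-h}$. Changes of sign alternate, so
\[
\Lambda=\log\frac{\tau+h}{\tau-h}\;\sum_{i>b}y_i+O(h).
\]
As $N\to\infty$ we have $2h\sqrt{(N-b)/\tau}\to d$. By Lemma~\ref{pert}(ii), the law of $\Lambda$ under $\Q_\pm$ tends to $\mathcal N(\pm d^2/2,d^2)$.

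Let $\bar\Phi$ be the standard normal tail function. Take $z<\bar\Phi^{-1}(\tau\delta_1)$ and put $F=\set{\Lambda\le d^2/2-zd}$. Then $\Q_+(F)\to\bar\Phi(z)>\tau\delta_1$. For large $N$ the Neyman--Pearson lemma gives
\[
\delta_2\ge\Q_-(E^c)\ge\Q_-(F^c)\to\bar\Phi(d-z).
\]
Thus $\bar\Phi^{-1}(\tau\delta_1)+\bar\Phi^{-1}(\delta_2)\le d$. Now let $z_1,z_2\to\infty$ with a fixed ratio. The left side is $(1+o(1))(z_1+z_2)$, and \eqref{key} follows.
\end{proof}

\subsection{Main Theorem}
The upper and lower bounds match in all four cases.

\begin{theorem}\label{main}
The prices of an unknown burn-in are
\[
c(\emptyset)=2,\quad c(\set\e)=\frac43,\quad
c(\set\delta)=1+(\sqrt[3]4-1)^3,\quad c(\set{\e,\delta})=1 .
\]
They remain the same under either one of the following changes.
\begin{enumerate}[(i)]
\item Only chains with one prescribed $\beta\in(0,1)$ are admitted, so that the rule may depend on $\beta$.
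\item In \eqref{def} the burn-in $n_0$ is replaced by $\bar n_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds are Proposition~\ref{upper}. They persist under (i) and (ii), because both changes weaken \eqref{def}.

Conversely, let $c$ be attained. By Lemma~\ref{belt}, \eqref{limit} holds in each version of the problem, where we take $\beta=0$ in version (ii). Let $1-1/c<a<1$. It suffices to show that $a$ is at least the value listed in Proposition~\ref{upper}.

For every $I$ we may take $t=1$ and $z_1=z_2$ in \eqref{key}. This gives $a\ge0$ and settles $I=\set{\e,\delta}$.

For $I=\set\delta$ take $z_1=z_2$. Then
\[
\frac2{\sqrt t}\le\frac1{\sqrt{1-a}}+\frac1{\sqrt{t-a}},\qquad a<t\le1 .
\]
The right side increases strictly with $a$. By Lemma~\ref{calc} the inequality fails at $t=t_*$ if $a<a_*$.

For $I=\set\e$ take $z_1=\sqrt{1-a}$ and $z_2=\sqrt{t-a}$. Then
\[
\sqrt{1-a}+\sqrt{t-a}\le2\sqrt t,\qquad a<t\le1 .
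\]
At $t=1/3$ this is an equality for $a=1/4$, and it fails for $a<1/4$.

For $I=\emptyset$ let $z_2/z_1\to0$. Then $t\ge1-a$ for all $t\in(a,1]$, so $a\ge1/2$.
\end{proof}

Let us compare this with earlier work. Discarding the first half of a run was proposed by Gelman and Rubin \cite{GR}. In \cite{R10,R12} the burn-in is chosen to minimize an upper bound whose constants are assumed to be known. Particular data-driven deletion rules are analysed by Awad and Glynn \cite{AG} and by Wang and Glynn \cite{WG}. Cowles, Roberts and Rosenthal \cite{CRR} show that diagnostics can themselves introduce bias. To our knowledge, the best factor over all rules has not been studied before.

Comparing nested averages is the method of Lepski \cite{Lep}, and the clipping rule is a relative of the intersection of confidence intervals of Goldenshluger and Nemirovski \cite{GN}. For independent data with a drifting distribution such methods give oracle inequalities up to constant or logarithmic factors, see \cite{MU,HHW}. For instance, the pathwise oracle inequality in \cite{HHW} loses a factor $3$ in the error, which corresponds to a factor $9$ in the sample size. Two-point lower bounds with unequal requirements, as in Proposition~\ref{lower}, also come from adaptive estimation \cite{Lep,BL}. For heavy-tailed means, the difference between estimators that may and may not depend on $\delta$ is studied in \cite{DLLO}.

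The theorem concerns small $\e$ and $\delta$, and rules that see a single run through the values of $f$. It says nothing about diagnostics that use further information on $P$ or $\pi$. Proposition~\ref{explicit} holds without any smallness assumption.

\section{Mean square error}\label{mse}

We turn to the criterion of \cite{R10}. In this section $n_*=\tau/\e^2$, and rules may not depend on $\e$. A rule attains $c$ \emph{in mean square} if there is $\e_0>0$ such that
\[
N\ge c\,(n_0+n_*)\quad\Longrightarrow\quad\E_\nu\abs{A_N-S(f)}^2\le\e^2
\]
for all problems and all $\e\le\e_0$. The price is again the infimum of such $c$. A rule is \emph{linear} if $A_N=\sum_i\alpha_{N,i}f(X_i)$ with fixed real weights.

\begin{theorem}\label{ms}
In mean square, the price among linear rules is $2$ and is achieved by the half rule. The price among all rules lies in $[9/8,\,7/5]$.
\end{theorem}

This is consistent with $c(\emptyset)=2$, since a bound on the second moment does not control all confidence levels at once.

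\begin{proof}
In the upper bounds we define $\eta$, $K$ and $k$ from $a$ and $c$ as in the proof of Proposition~\ref{upper}, so that \eqref{room} holds. In the lower bounds we use Lemma~\ref{belt} with $\beta=0$. As in \eqref{limit}, the mean square error for estimating $x$ under $\Q^b_{x',x}$ is then at most $\e^2$ whenever $N>c(b+1+\e^{-2})$ and $\e\le\e_0$.

\emph{Linear rules.} Take $a=1/2$. Proposition~\ref{hoeff} implies $\E_\pi S_n(g)^2\le\tau/n$. Hence the mean square error of the half rule is at most
\[
\frac{2\tau}N+4\Delta_{\lfloor N/2\rfloor}\le\frac{\e^2}{1+2\eta}+4e^{-2\eta/\e^2},
\]
which is at most $\e^2$ for small $\e$.

Suppose that a linear rule attains $c<2$, and let $N$ be even. Under $\Q^{N/2}_{0,1/2}$ its error tends to zero, so $\sum_{i>N/2}\alpha_{N,i}\to1$. It follows that $N\sum_i\alpha_{N,i}^2\ge2-o(1)$. But $\sum_i\alpha_{N,i}^2$ is the mean square error under $\Q^0_{0,0}$, which is at most $(c+o(1))/N$. This is a contradiction.

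\emph{The lower bound $9/8$.} Suppose that $c<9/8$ is attained. Let $N$ be a large multiple of $3$ and $b=2N/3$. Under $\Q^b_{x',x}$ we then have $N\E\abs{A_N-x}^2\le9/2$ for all $x,x'$. If $x'=x$ the bound improves to $9/8$, because $\Q^b_{x,x}=\Q^0_{x,x}$. Put
\[
x=\frac{y+\sqrt2\,u}{\sqrt N},\qquad x'=\frac{y-u/\sqrt2}{\sqrt N}.
\]
Grouped into triples, the data are an i.i.d.\ sample from a smooth model. Its local limit experiment consists of independent observations $Z\sim\mathcal N(y,1)$ and $U\sim\mathcal N(u,1)$.

By tightness and Le Cam's third lemma, a subsequence of $\sqrt NA_N$ converges in law under every $(y,u)$. By \cite[Theorem~7.10]{vdV}, the limit laws are those of a single randomized function of $(Z,U)$. By Fatou's lemma this function estimates $y+\sqrt2u$ with quadratic risk at most $9/2$ everywhere, and at most $9/8$ if $u=0$. (Constrained problems of this type were studied by Bickel \cite{B}.)

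Give $y$ a centered normal prior whose variance tends to infinity. Independently give $u$ the values $0$ and $r$ with odds $1:p$, where $p=e^{-r^2/2}$. The Bayes risk for $y$ tends to $1$. By symmetry of the normal law, the Bayes risk for $u$ is
\[
\frac{r^2p}{1+p}\;\E_{u=r}\frac1{1+e^{r(U-r)}}=\frac{r^2p}{2(1+p)} .
\]
The two parameters are independent under the posterior, so
\[
\tfrac98+\tfrac92p\ge1+p+r^2p .
\]
For $r^2=11/2$ this says $e^{11/4}\ge16$, which is false.

\emph{The upper bound $7/5$.} Take $a=2/7$ and $\kappa^2=5/2$, and write $u_l=l/(N-l)$. Use the clipping rule with
\[
w_l=\kappa\,\hat\sigma\,u_l/\sqrt N,
\]
where $\hat\sigma$ is computed from the last $\lfloor\eta N\rfloor$ values with parameters $\theta$ and $L=1/\theta$. For small $\e$, Lemma~\ref{var} and \eqref{cs} give
\[
\E_\nu(\hat\sigma-\sigma)^2\le\E_\nu\abs{\hat\sigma^2-\sigma^2}
\le\tau\bigl(2\theta^2+O(e^{-1/\theta})\bigr)^{1/2}=O(\theta\tau).
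\]
Let $A$ be the output obtained with $\sigma$ in place of $\hat\sigma$. Since $u_l\le1/\eta$ and $\tau/N\le\e^2$, Lemma~\ref{clip} gives $\E_\nu(A_N-A)^2=O(\theta/\eta^2)\,\e^2$. We may choose $\theta$ as small as we like. So it suffices to prove
\begin{equation}\label{goal}
\limsup\e^{-2}\,\E_\nu(A-\mu)^2\le\frac1{1+2\eta}
\end{equation}
along every sequence of problems with $\e\to0$ and $N\ge c(n_0+n_*)$. Passing to a subsequence, we may assume that $\abs K$ is constant, $\rho:=\sigma/\sqrt\tau\to\sqrt v\le1$ and $u_k\to u$. By \eqref{room} we have $u<5/2$.

Put
\[
W=\sqrt{N/\tau}\,(M_k-\mu),\qquad V_l=\sqrt{N/\tau}\,(M_l-M_k)\quad(l\in K,\ l>k).
\]
Write the value of the rule after step $k$ as $M_k+\sqrt{\tau/N}\,\zeta$, so that $\abs\zeta\le\kappa\rho u_k$. Then
\[
\sqrt{N/\tau}\,(A-\mu)=W+\Psi(\zeta,V),
\]
where $\Psi$ projects $\zeta$ successively onto the intervals $[V_l-\kappa\rho u_l,V_l+\kappa\rho u_l]$. The map $\Psi$ is nondecreasing in $\zeta$. By Lemma~\ref{clip} with $y=M_k$,
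\[
\abs{\Psi(\zeta,V)}\le\Gamma:=\max\Bigl\{\kappa\rho u_k,\;\max_{l>k}\bigl(\abs{V_l}-\kappa\rho u_l\bigr)\Bigr\}.
\]
For $l<k$ we have
\[
M_l-M_k=\frac1{N-l}\sum_{i=l+1}^k\bigl(f(X_i)-M_k\bigr),
\]
and $\zeta$ is a nondecreasing function of these differences. For fixed $X_1,\dots,X_k$ it is therefore a nonincreasing function of $W$. Let $\zeta_0$ be its value at $W=0$. Then $W\Psi(\zeta,V)\le W\Psi(\zeta_0,V)$, and so
\begin{equation}\label{three}
\frac N\tau\,\E_\nu(A-\mu)^2\le\E_\nu W^2+2\,\E_\nu W\Psi(\zeta_0,V)+\E_\nu\Gamma^2 .
\end{equation}

The points of $K$ cut $\set{k+1,\dots,N}$ into segments of length at least $\lfloor\eta N\rfloor$. Consider the sums of $g/\sqrt{N\tau}$ over these segments. Their joint moment generating function given $X_1,\dots,X_k$ is a product of operators $(Pe^{sg})^n$, applied to the constant $1$ and evaluated at $X_k$. By Lemma~\ref{pert}(ii) and \eqref{cs} it converges in mean to that of independent centered normal variables.

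Hence, along a further subsequence, $(\zeta_0,W,V)$ converges in law and with all moments, and in the limit $(W,V)$ is Gaussian and independent of $\zeta_0$. For $k\le l\le l'$ the limiting covariance of the scaled averages $M_l$ and $M_{l'}$ is $v(1+\lim u_l)$. So in the limit $W$ has variance $v(1+u)$ and is independent of $V$, and $V_l=\sqrt v\,B(\lim u_l-u)$ for a standard Brownian motion $B$. The middle term of \eqref{three} therefore tends to zero.

For the last term we use $\Prob(\sup_s(\abs{B(s)}-\kappa s)>y)\le2e^{-2\kappa y}$ and get
\begin{align*}
\lim\E_\nu\Gamma^2&\le\kappa^2u^2+\int_{\kappa u}^\infty4y\,e^{-2\kappa(y+\kappa u)}\,dy\\
&=\kappa^2u^2+\frac{1+2\kappa^2u}{\kappa^2}\,e^{-4\kappa^2u}
\le\frac52u^2+\frac25e^{-5u}.
\end{align*}
We claim that
\begin{equation}\label{poly}
1+u+\frac52u^2+\frac25e^{-5u}\le\frac{7(1+u)}{5-2u},\qquad0\le u<\frac52 .
\end{equation}
After multiplication by $5-2u$ it suffices to check
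\[
2+u(1-2u)\bigl(4-\tfrac52u\bigr)\ge2e^{-5u}.
\]
This is clear for $u\le1/2$. For $u\ge1/2$ the cubic is smallest at $u=(21+\sqrt{201})/30$, where it exceeds $0.3>2e^{-5/2}$.

The right side of \eqref{poly} is the limit of $N/(\frac57N-k)$. With \eqref{three} and \eqref{room} we obtain
\[
\E_\nu(A-\mu)^2\le\frac\tau{\frac57N-k}+o\Bigl(\frac\tau N\Bigr)
\le\frac{\e^2}{1+2\eta}+o(\e^2),
\]
which proves \eqref{goal}.
\end{proof}

\end{document}
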